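# Learning Blurry Halfspaces of Unbounded Size under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistently ignorant teacher labels an instance positive or negative when all the concepts it considers possible agree, and answers "?" otherwise. We study a teacher who considers an arbitrary, possibly infinite, family of halfspaces in $\mathbb R^n$, with examples drawn from an unknown log-concave distribution. If the bounding hyperplanes pass through the mean, we learn the teacher's labels with membership queries in time $\mathrm{poly}(n)\cdot 2^{\mathrm{poly}(1/\epsilon)}$, regardless of the number of halfspaces. In particular, every convex cone with apex at the mean is learnable in this time. For general halfspaces the time is $\mathrm{poly}(n)\cdot 2^{\mathrm{poly}(1/(\epsilon\rho))}$, provided that positive and negative examples each have probability at least $\rho$. The proof uses the recent resolution of the Kannan–Lovász–Simonovits conjecture. We also show that a cost exponential in a power of $1/\epsilon$ is necessary.

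## 1 Introduction

Frazier, Goldman, Mishra and Pitt [6] asked which concept classes remain learnable when the teacher's knowledge has gaps. They showed that such a teacher computes the *agreement* of a set $F$ of ordinary concepts. They also observed that a simple concept can be blurred in a very complicated way, and so they allowed the learner time polynomial in the size of $F$.

For halfspaces this allowance can be unlimited. A teacher who knows only that the weight vector lies in some convex set is, in general, the agreement of infinitely many halfspaces. We show that under log-concave distributions, and under either of two natural conditions, the learner need not pay for the size of $F$ at all.

**The Model:** Let $F$ be a nonempty family of halfspaces in $\mathbb R^n$. Let $P$ be their intersection, and let $N$ be the intersection of their complements. The function $\mathrm{Agree}_F$ is 1 on $P$, 0 on $N$, and "?" elsewhere.

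A PAC-MEMB learner receives labeled examples from a distribution $\mu$ and may ask for the label of any point. With probability $1-\delta$ it must output a hypothesis that differs from the target on a set of measure at most $\epsilon$. We assume that $\mu$ has a log-concave density, but the learner does not know $\mu$. Gaussians and uniform distributions on convex bodies are examples. Real arithmetic has unit cost.

**Definition 1** *Let $\mu$ have mean $\bar x$ and covariance $\Sigma$, and let $B\ge1$. The family $F$ is $B$-anchored if some point $z$ with $|\Sigma^{-1/2}(z-\bar x)|\le B$ lies in the interior of no member of $F$.*

Halfspaces bounded by hyperplanes through the mean are anchored at the mean. If negative examples are samplable, then $F$ is anchored at their centroid.

**Positive results:** We give a PAC-MEMB algorithm for the intersection of any $B$-anchored family under any log-concave distribution. It runs in time $\mathrm{poly}(n,\log\frac1\delta)\cdot2^{\mathrm{poly}(B/\epsilon)}$ (Theorem 7). The results for agreements and cones follow (Corollary 8). Without membership queries, these intersections are learnable in polynomial time for fixed $B$ and $\epsilon$, with an exponent that depends on both (Corollary 5).

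**General techniques:** We first replace a maximum of many affine functions by a soft maximum that can be sampled. Two obstacles remain.

First, approximating this function says nothing about the labels if much of the probability lies near the boundary of $P$. We prove a dimension-free bound on that probability for anchored families (Theorem 4).

Second, the approximation might depend on facets that the learner will never find. A fixed-point argument shows that the facets found from random examples suffice (Lemma 6). Their weights can then be computed by a convex program.

**Negative results:** Even for halfspaces through the center of a uniformly distributed cube, $2^{\Omega(1/\sqrt\epsilon)}$ labels are necessary (Theorem 9). Thus the form of our time bound is best possible, although we have not optimized the polynomials.

## 2 Related Work

Baum [1] learned the intersection of two homogeneous halfspaces under symmetric distributions. Klivans, Long and Tang [9] extended this to log-concave distributions with mean zero. Following Blum and Kannan [3], Vempala [16] learned the intersection of $k$ halfspaces through the mean of a log-concave distribution in time roughly $(n/\epsilon)^{O(k)}$.

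Kane, Klivans and Meka [8], and recently Diakonikolas, Kane and Ma [5], treat functions of a constant number of halfspaces under log-concave distributions with label noise. With membership queries, Kwek and Pitt [11] learn intersections under arbitrary distributions, in time that depends on $k$ and on the margin or precision of the examples. None of these results gives a polynomial bound when the family is unrestricted in size and rank.

More is known for the Gaussian distribution, and we do not improve on that case. Klivans, O'Donnell and Servedio [10] learn convex cones in time $n^{\mathrm{poly}(1/\epsilon)}$. They also show that arbitrary convex sets require $2^{\Omega(\sqrt n)}$ labels, so some condition such as anchoring is necessary. De, Nadimpalli, O'Donnell and Servedio [4] approximate the supremum of a Gaussian process by the maximum of a bounded number of shifted terms, and derive learning algorithms from this. Patel [14] reduced the number of terms by an interpolation argument using the Brascamp–Lieb inequality.

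Section 3.1 develops the log-concave counterpart of these approximations that we need as a tool. It follows the idea of interpolating while controlling the error through log-concavity. Its sampling step is a form of the Gumbel-max, or Poisson, representation [12].

## 3 Positive Results for Blurry Halfspaces

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\epsilon\le1/2$. We use the following results.

- **(F1)** Marginals of log-concave functions are log-concave [15]. Hence $t\mapsto\mu(G\le t)$ is log-concave whenever $\mu$ is log-concave and $G$ is convex.
- **(F2)** A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$ [13, Lemma 5.5].
- **(F3)** For log-concave $\mu$ and Lipschitz $f$, we have $\mathrm{Var}_\mu f\le C\|\mathrm{Cov}(\mu)\|_{\mathrm{op}}\,\mathbb E_\mu|\nabla f|^2$. This is the Kannan–Lovász–Simonovits conjecture, proved in the preprint of Bizeul, Klartag and Lehec [2, Theorem 1.1] using a criterion of Song and Zhang.

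### 3.1 A General Technique for Softening a Maximum

Let $\kappa(s)=\exp(-s-e^s)$. This function is convex and decreases from $\infty$ to 0. It satisfies $-\kappa'(s)/\kappa(s)=1+e^s$, and $\kappa(s)(1+e^s)\le1$ for $s\ge0$.

**Lemma 1** *Let $\nu$ be log-concave with compact support, let $s$ be a convex function, and put $H=1+e^s$. Under the probability measure proportional to $\kappa(s)\nu$, the number $h=1/\mathbb E[1/H]$ satisfies $\mathbb E[(H-h)^2/H]\le1$.*

**Proof:** Put $Y=e^s$ and $m(y)=\int_{Y\le y}e^{-s}d\nu$. Then $Y$ has law proportional to $e^{-y}dm(y)$. If $\xi$ is an independent exponential variable of mean 1, then $Y'=Y+\xi$ has density proportional to $m(y)e^{-y}$. Let $y_0$ maximize this density.

By (F1), $\log m(e^t)$ is concave in $t$, and maximality makes $y_0$ a supergradient at $t=\log y_0$. So the nonempty superlevel sets of $m(y)y^{-y_0}$ are intervals containing $y_0$. The law of $Y'$ is therefore a mixture of the restrictions of $G(y)=y^{y_0}e^{-y}$ to intervals $[a,b]\ni y_0$. On each of them,
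$$\int_a^b\frac{(y-y_0)^2}{y}G=-\int_a^b(y-y_0)G'=\int_a^bG-\big[(y-y_0)G\big]_a^b\le\int_a^bG .$$
Thus $\mathbb E[(Y'-y_0)^2/Y']\le1$. Jensen's inequality in $\xi$ gives $\mathbb E[(H-y_0)^2/H]\le1$. Finally, $h$ is the value of $y_0$ that minimizes the last expression. □

Let $\ell_j$, $j\in J$, be finitely many affine functions, and let $g=\max_j\ell_j$. For $c\in\mathbb R^J$, define the *soft maximum* $f$ by
$$\sum_je^{c_j}\kappa\big(f(x)-\ell_j(x)\big)=1 .$$
It is smooth in $x$, in $c$, and in the coefficients of the $\ell_j$. It is convex in $x$, because its epigraph is the convex set $\{(x,y):\sum_je^{c_j}\kappa(y-\ell_j(x))\le1\}$. We write
$$s_j=f-\ell_j,\qquad p_j=e^{c_j}\kappa(s_j),\qquad H_j=1+e^{s_j},\qquad r_j=\frac{p_jH_j}{\sum_ip_iH_i}.$$
Then $\sum_jp_j=\sum_jr_j=1$ and $r_j\le p_jH_j$. Differentiating the definition gives $\nabla f=\sum_jr_j\nabla\ell_j$.

**Lemma 2** *Let $\nu$ be log-concave with compact support, and suppose $\mathbb E_\nu(g-\ell_j)\le2$ for every $j$. Let $\beta\ge144$ and $\tau=\log\beta$. There is a choice of $c$, continuous in the coefficients of the $\ell_j$, such that*

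1. *$\nu(|f-g-\tau|>\eta)\le36/(\beta\eta^2)$ for all $0<\eta\le1$, and*
2. *$e^{c_j}\le e^{C\beta}\,\mathbb E_\nu r_j$ for every $j$.*

**Proof:** We let $c$ depend on a time $t$ that decreases from a large value $T$ to $\tau$. Put $Z_t=e^{(f-g-t)/2}$.

Start with $c_j=T+e^T$ for all $j$. Then $1/|J|\le\kappa(f-g)/\kappa(T)\le1$, so $0\le f-g-T\le e^{-T}\log|J|$. Choose $T\ge\tau$, depending only on $|J|$ and $\beta$, so that $|Z_T-1|\le\beta^{-1/2}$.

Let $h_j$ be the number given by Lemma 1 for the convex function $s_j$, and solve
$$dc_j/dt=h_j .$$
The right side is smooth. As $t$ decreases, so do $c$, $f$ and every $H_j$. Hence the $h_j$ stay bounded, the solution exists on $[\tau,T]$, and it depends continuously on the coefficients.

Put $\chi^2=\sum_jp_j(H_j-h_j)^2/H_j$. Lemma 1 gives $\mathbb E_\nu\chi^2\le\sum_j\mathbb E_\nu p_j=1$. Differentiating the definition of $f$ and applying the Cauchy–Schwarz inequality,
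$$\Big|\frac{df}{dt}-1\Big|=\frac{|\sum_jp_j(h_j-H_j)|}{\sum_jp_jH_j}\le\frac{\chi}{(\sum_jp_jH_j)^{1/2}} .$$
Every $H_j$ is at least $e^{f-g}=Z_t^2e^t$. Therefore $|dZ_t/dt|\le\frac12\chi e^{-t/2}$. Integrating in $L^2(\nu)$ gives $\|Z_\tau-1\|_2\le2\beta^{-1/2}$. Part 1 follows from Markov's inequality, since $1-e^{-\eta/2}\ge\eta/3$.

For part 2, fix $j$. With probability at least $1/2$, both $|f-g-\tau|\le1$ and $g-\ell_j\le8$. On this event $s_j\le\tau+9$, so $p_j\ge e^{c_j-C\beta}$. Taking expectations and summing over $j$ gives $\sum_ie^{c_i}\le e^{C\beta}$. On the same event every $s_i$ is nonnegative, so $\sum_ip_iH_i\le\sum_ie^{c_i}$. Hence $r_j\ge e^{c_j-C\beta}$ there. □

**Lemma 3** *Let $\nu$ be log-concave, let $R\ge1$ and $0<\eta\le1/2$, and suppose $\mathbb E_\nu(g-\ell_j)\le R$ for every $j$. There is a maximum $\tilde g$ of at most $\exp((R/\eta)^C)$ functions of the form $\ell_j+\text{constant}$ such that $\nu(|\tilde g-g|>\eta)\le\eta$.*

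**Proof:** Dividing the functions and $\eta$ by $R$, we may assume $R=1$. Condition $\nu$ on a ball of measure at least $1-\eta/4$ and apply Lemma 2 with $\beta=C/\eta^3$. Then $|f-g-\tau|\le\eta/2$ outside a set of measure $\eta/4$.

Take a Poisson process on $J\times[0,\infty)$ that has $e^{c_j}\kappa(b)$ expected points in $\{j\}\times[b,\infty)$. Its expected size is at most $e^{C\beta}$. Let $\tilde g$ be the maximum of $\ell_j+b-\tau$ over its points $(j,b)$.

Fix $x$ with $|f(x)-g(x)-\tau|\le\eta/2$. For $y\ge g(x)$, the number of points with $\ell_j(x)+b\ge y$ is Poisson with mean $\sum_je^{c_j}\kappa(y-\ell_j(x))$. This mean equals 1 at $y=f(x)$. Its logarithmic derivative is at most $-\beta/2$ for $y\ge f(x)-\eta/2$. Thus $|\tilde g(x)+\tau-f(x)|\le\eta/2$ except with probability $2e^{-\beta\eta/4}$. By Markov's inequality, some outcome of the process has both the required size and the required accuracy. □

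### 3.2 The Probability Near the Boundary

Call $\mu$ *rounded* if its mean has length at most 1 and its covariance lies between $I/2$ and $2I$. An affine change of coordinates makes any log-concave $\mu$ rounded.

**A Normal Form:** Suppose that $\mu$ is rounded, $F$ is $B$-anchored at $z$, and $\mu(P)\ge\epsilon/2$. By (F2), every marginal of $\mu$ conditioned on $P$ along a unit vector has density at most $2\sqrt2/\epsilon$. So the centroid of $P$ is at distance at least $\epsilon/6$ from every supporting hyperplane.

Let $o$ be any point within $\epsilon/12$ of this centroid. The closure $\bar P$ contains the ball of radius $\epsilon/12$ about $o$. Up to its boundary, each member of $F$ can be written as $\{\ell_w\le0\}$, where
$$\ell_w(x)=\langle w,x-o\rangle-1 .$$
Let $W$ be the closed convex hull of these vectors $w$, and let $g_F=\max_{w\in W}\ell_w$. Then $\bar P=\{g_F\le0\}$. With $L=CB/\epsilon$,
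$$|o|,|z|\le L,\qquad\mu(P)\ge1/L,\qquad |w|\le L\ \text{ and }\ \langle w,z-o\rangle\ge1\ \text{ for all }w\in W.\tag{1}$$
The function $\max(g_F,0)$ is $L$-Lipschitz and vanishes with probability at least $1/L$. So (F3) gives
$$\mathbb E_\mu\max(g_F,0)\le CL^{3/2}.\tag{2}$$

The anchor is essential in what follows. Consider the uniform distribution on $[-2,2]^n$ and the set $\{\max_ix_i\le2-4/n\}$. It has measure about $1/e$, and all its facets are close to the mean. Yet moving the facets outward by $4/n$ captures all the remaining probability.

**Theorem 4** *If $\mu$ is rounded and log-concave, $L\ge2$, and (1) holds, then $\mu(0<g_F\le t)\le L^Ct$ for every $t>0$.*

**Proof:** Let $\nu$ be $\mu$ conditioned on $P$, and let $X\sim\nu$. We show that
$$\nu(g_F\le-\theta)\ge1/2\quad\text{for some }\theta\ge L^{-C}.\tag{3}$$
By (F1), this implies $\mu(g_F\le t)\le2^{t/\theta}\mu(P)$. The theorem follows, since $2^{t/\theta}-1\le t/\theta$ for $t\le\theta$ and the claim is trivial for larger $t$.

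Suppose that $\nu(g_F\le-\theta)<1/2$, with $\theta$ to be fixed below. We construct many functions that are close to zero and whose gradients average to nearly a fixed vector $u$. This will force $\langle u,X\rangle$ to be too concentrated.

*Step 1: the vector $u$.* By (F1), $\nu(g_F\le-t)\le2^{-t/\theta}$ for $t\ge\theta$. With $\lambda=1/(2\theta)$, integration gives $\mathbb Ee^{-\lambda g_F(X)}\le4$. Again by (F1), the function
$$\Gamma(y)=-\lambda^{-1}\log\mathbb Ee^{-\lambda g_F(X+y)}$$
is convex. Let $u$ be a subgradient at 0. Since $\Gamma(y)-\Gamma(0)\le\max_{w\in W}\langle w,y\rangle$ for all $y$, we have $u\in W$. Hence $|u|\ge1/(2L)$ by (1). The subgradient inequality at $-y$ and Markov's inequality give, for every $y$ and every $\eta>0$,
$$\Pr\big[g_F(X-y)+\langle u,y\rangle<-\eta\big]\le4e^{-\lambda\eta}.\tag{4}$$

*Step 2: avoiding given directions.* Let $A$ be a finite subset of $W-u$ containing 0, and put
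$$W_A=\{w\in W:\langle w-u,a\rangle\le2\eta\text{ for all }a\in A\}.$$
Let $k=\lceil16L^4/\eta^2\rceil$. By Maurey's sampling argument, every point of $\mathrm{conv}(A)$ is within $2L/\sqrt k$ of an average of $k$ members of $A$. The expression in (4) is $2L$-Lipschitz in $y$. Suppose that
$$4|A|^ke^{-\lambda\eta}\le\eta.\tag{5}$$
A union bound then shows that, with probability at least $1-\eta$,
$$\min_{y\in\mathrm{conv}(A)}\ \max_{w\in W}\ \big[\ell_w(X)-\langle w-u,y\rangle\big]\ge-2\eta .$$
By the minimax theorem, a single $w$ works for all $y$. Taking $y=0$ gives $\ell_w(X)\ge-2\eta$. Since $\ell_w(X)\le0$, we also have $w\in W_A$.

Consequently, some finite subset of $W_A$ has $\max\ell_w(X)\in[-3\eta,0]$ with probability at least $1-2\eta$. Now $\mathbb E\langle v,X\rangle^2\le3L|v|^2$ for every $v$, so $\mathbb E[-\ell_w(X)]\le4L^2$. Lemma 3 therefore gives a maximum $g_A$ of at most $\exp((L/\eta)^C)$ affine functions, all with gradients in $W_A$, such that
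$$\Pr\big[|g_A(X)|>4\eta\big]\le3\eta .$$

*Step 3: averaging.* Choose $\eta$ to be a sufficiently small constant multiple of $L^{-7}$ for which $T=1/(12\eta)$ is an integer. Let $A_1=\{0\}$. Obtain $A_{i+1}$ from $A_i$ by adding $w-u$ for each gradient $w$ used in $g_{A_i}$. For $i\le T$ we have $\log|A_i|\le L^C$. Thus (5) holds at every stage for a suitable $\theta=L^{-C}$.

Let $\bar g$ be the average of $g_{A_1},\dots,g_{A_T}$. At almost every point, the vectors $\nabla g_{A_i}-u$ have length at most $2L$ and pairwise inner products at most $2\eta$. Hence
$$|\nabla\bar g-u|^2\le4L^2/T+2\eta\le50L^2\eta .$$
By (F3), $\bar g(X)-\langle u,X\rangle$ has variance at most $CL^3\eta$. Also $|\bar g(X)|\le4\eta$ with probability at least $1-3T\eta=3/4$. So with probability at least $1/2$, $\langle u,X\rangle$ lies in a fixed interval of length $C\sqrt{L^3\eta}$.

By (F2), the density of $\langle u,X\rangle$ is at most $\sqrt2L/|u|\le3L^2$. Thus $1/2\le C\sqrt{L^7\eta}$, contradicting the choice of $\eta$. This proves (3). □

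**Corollary 5** *Let $\mu$ be log-concave and let $F$ be $B$-anchored. Then $P$ differs on a set of measure at most $\epsilon$ from an intersection of $\exp((B/\epsilon)^C)$ halfspaces. For fixed $B$ and $\epsilon$, it is learnable from random examples in time polynomial in $n$.*

**Proof:** We may assume that $\mu$ is rounded and $\mu(P)\ge\epsilon$. Choose a finite subset of $W$ whose maximum is within $\eta$ of $g_F$ with probability $1-\eta$. By (1) and (2), Lemma 3 applies with $R=CL^2$. The polyhedron $\{\tilde g\le2\eta\}$ differs from $P$ on a set of measure at most $2\eta+\mu(0<g_F\le4\eta)$. By Theorem 4, it suffices to take $\eta=\epsilon/L^C$.

For fixed $k$ and $\epsilon$, intersections of $k$ halfspaces are agnostically learnable in polynomial time under every log-concave distribution [8]. Applying this and the first assertion, each with accuracy $\epsilon/2$, gives the second assertion. □

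### 3.3 Learning Anchored Intersections

The running time in Corollary 5 has an exponent that grows with $B/\epsilon$. We now use membership queries to make the exponent an absolute constant.

#### 3.3.1 Spreading the Weight over the Facets

From an example $x$, the learner can compute an index $j(x)$ whose function is nearly maximal at $x$. The next lemma produces a soft maximum that does not depend heavily on indices that are rarely found in this way. The function $\pi_j$ records how much the soft maximum relies on index $j$.

**Lemma 6** *Let $\nu$ be log-concave with compact support, and suppose $\mathbb E_\nu(g-\ell_j)\le1$ for all $j$. Let $\eta$ be smaller than a suitable absolute constant, and put $\beta=\eta^{-8}$ and $\tau=\log\beta$. Suppose that $\ell_{j(x)}(x)\ge g(x)-\eta^2$ almost everywhere, and that every $q_j=\nu(j(x)=j)$ is positive. Then there are numbers $a_j$ and functions $\pi_j$, with $0\le\pi_j\le a_j\le e^{C\beta}$, such that*

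1. *$\sum_jq_ja_j\,\kappa(\tau+g+2\eta-\ell_j)\le1$ outside a set of measure $36\eta^4$;*
2. *$a_j\,\kappa(\tau+g-2\eta-\ell_j)\ge e^{\beta\eta/8}\pi_j$ everywhere;*
3. *$\mathbb E_\nu\pi_j\le2/\eta$ for every $j$, and $\sum_jq_j\pi_j\ge1/2$ outside a set of measure $2\eta$.*

**Proof:** Add an independent coordinate $\sigma$, uniform on $[0,1]$. For $d\in[0,1]^J$, apply Lemma 2 to the affine functions $\ell_j(x)-\sigma d_j$. Write $G(x,\sigma)$ for their maximum. The numbers $m_j=\mathbb Er_j$ sum to 1 and are continuous in $d$. By Brouwer's theorem we can choose $d$ so that
$$d_j=\min\{1,\max\{0,\ \eta m_j/q_j-1\}\}\quad\text{for all }j.$$
If $d_j>0$, then $q_j<\eta m_j$. Such indices therefore have total $q$-mass at most $\eta$. If $d_j<1$, then $m_j<2q_j/\eta$.

Let $J_0=\{j:d_j\le\eta\}$. Set $a_j=e^{c_j}/q_j$ on $J_0$ and $a_j=0$ elsewhere. Part 2 of Lemma 2 gives $a_j\le e^{C\beta}$.

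Let $I_x$ be the closed set of $\sigma$ for which $|f(x,\sigma)-G(x,\sigma)-\tau|\le\eta^2$. By part 1 of Lemma 2, its complement has expected length at most $36\eta^4$. If $\sigma\in I_x$ and $j\in J_0$, then
$$s_j=f-\ell_j+\sigma d_j\le\tau+g+2\eta-\ell_j .$$
Since $\sum_jp_j=1$, the inequality in assertion 1 holds whenever $I_x$ is nonempty. This proves assertion 1.

Call $x$ *typical* if $\ell_{j(x)}(x)\ge g(x)-\eta^2$, $d_{j(x)}=0$, and $I_x$ has length at least $3/4$. The remaining points have measure at most $\eta+144\eta^4\le2\eta$. Define
$$\pi_j(x)=\frac1{q_j}\int_{I_x}r_j(x,\sigma)\,d\sigma$$
for typical $x$ and $j\in J_0$, and put $\pi_j(x)=0$ otherwise. For $j\in J_0$ we get $\mathbb E\pi_j\le m_j/q_j\le2/\eta$. On $I_x$ we have $s_j\ge\tau-\eta^2\ge0$, so $r_j\le p_jH_j\le e^{c_j}$. Hence $\pi_j\le a_j$.

Fix a typical $x$. Then $g-\eta^2\le G\le g$ for all $\sigma$, so
$$g-2\eta^2\le f-\tau\le g+\eta^2\quad\text{on }I_x.\tag{6}$$
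Now $\partial f/\partial\sigma=-\sum_jr_jd_j$. Integrating between the least and greatest points of $I_x$ gives $\int_{I_x}\sum_jr_jd_j\le3\eta^2$. So the indices outside $J_0$ contribute at most $3\eta$ to $\int_{I_x}\sum_jr_j$. Therefore $\sum_jq_j\pi_j(x)\ge3/4-3\eta\ge1/2$, which completes assertion 3.

For $\sigma\in I_x$, (6) also gives $\tau+g-2\eta-\ell_j\le s_j-\eta$. Since $H_j\ge\beta/2$, we have $e^{\eta H_j/4}\ge H_j$. Thus
$$e^{c_j}\kappa(\tau+g-2\eta-\ell_j)\ge e^{c_j}\kappa(s_j-\eta)\ge p_je^{\eta H_j/2}\ge p_jH_je^{\beta\eta/8}\ge r_je^{\beta\eta/8}.$$
Integrating over $I_x$ and dividing by $q_j$ proves assertion 2. □

#### 3.3.2 The Learning Algorithm

**Finding a Facet:** Let $\Omega$ be the ball of radius $CL\sqrt{n/\epsilon}$ about $o$, so that $\mu(\Omega)\ge1-\epsilon$. Let $K=\bar P\cap\Omega$, and define
$$K^\circ=\{w:\langle w,y-o\rangle\le1\text{ for all }y\in K\},\qquad\gamma(x)=\max_{w\in K^\circ}\langle w,x-o\rangle .$$
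On $K$ we have $\gamma\le1$. On $\Omega\setminus K$ we have $\gamma=1+g_F$.

Given a weak membership oracle for a convex body with known inner and outer balls, one can approximately maximize linear functions over the body and over its polar in deterministic polynomial time [7, Sections 4.3–4.4]. Hence there is a procedure $\mathrm{Facet}$ that, given $x\in\Omega$, returns $w\in K^\circ$ with
$$\langle w,x-o\rangle\ge\gamma(x)-\eta^2 .$$
It uses time and membership queries polynomial in $n$, $L$ and $1/\eta$. Answers on the boundary of $P$ are irrelevant to it. By first rounding $x$ to a fine grid, we ensure that it has only finitely many possible outputs.

**The Full Algorithm:** Figure 1 gives the algorithm. It makes the weights of the sampled facets as large as possible on average, subject to a penalty on the positive examples. Its parameters are
$$R=CL^2,\quad\eta=\epsilon/L^C,\quad\beta=\eta^{-8},\quad\tau=\log\beta,\quad M=\lceil e^{C\beta}\rceil,\quad M'=\lceil CM/\eta^2\rceil,$$
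with sufficiently large constants chosen in that order.

> **LearnAnchored$(\epsilon,B)$**
>
> 1. Estimate $\mu(P)$ to within $\epsilon/4$. If the estimate is below $3\epsilon/4$, return the empty set.
> 2. Use the empirical mean and covariance to make $\mu$ rounded. Let $o$ be the empirical centroid of the positive examples. From now on, discard examples outside $\Omega$.
> 3. Draw $x_1,\dots,x_M$. Put $w_i=\mathrm{Facet}(x_i)$ and
> $$\phi_i(x)=\kappa\Big(\tau+2\eta-\frac{\langle w_i,x-o\rangle-1}{R}\Big).$$
> For $b\in\mathbb R^M$, write $S_b=\sum_ie^{b_i}\phi_i$.
> 4. Draw $M'$ new examples. Find $b\le0$ that minimizes, to within 1, the convex function
> $$\Psi(b)=\frac1{\eta M'}\sum_{x\text{ positive}}\log\big(1+S_b(x)\big)-\frac1M\sum_ib_i .$$
> 5. Return $\{x:S_b(x)\le1\}$.

Figure 1: Learning the intersection of an anchored family.

**Theorem 7** *For every log-concave $\mu$ and every $B$-anchored family of halfspaces, the intersection $P$ is PAC-MEMB learnable, given $B$, in time $\mathrm{poly}(n,\log\frac1\delta)\cdot2^{(B/\epsilon)^C}$.*

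**Proof:** We show that LearnAnchored has error $O(\epsilon)$ with probability at least $0.9$. Rescaling $\epsilon$, repeating, and testing the hypotheses on a new sample then gives the theorem.

Log-concave marginals have fourth moments bounded in terms of their variances. So Chebyshev's inequality shows that $\mathrm{poly}(n,1/\epsilon)$ examples suffice for steps 1 and 2 with probability $0.99$. If the algorithm stops in step 1, then $\mu(P)\le\epsilon$. Otherwise we are in the normal form of Section 3.2.

Let $\nu$ be $\mu$ conditioned on $\Omega$. Let $J$ index the outputs $w$ of $\mathrm{Facet}$ that have positive probability, with affine functions $(\langle w,x-o\rangle-1)/R$. Vectors in $K^\circ$ have length at most $L$. Together with (1) and (2), this gives $\mathbb E_\nu(g-\ell_j)\le1$. So Lemma 6 applies, and step 3 draws indices $j_1,\dots,j_M$ independently from $q$.

On $K$ we have $g\le0$ and $\phi_i\le1$. Call $x\in\Omega$ *clearly negative* if $\gamma(x)\ge1+5R\eta$. At almost all such points $g\ge4\eta$. By Theorem 4, the other points of $\Omega\setminus P$ have measure at most $\epsilon$.

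*A comparison point.* Put $b_i^*=\log((a_{j_i}+1)/M)$, which is at most 0. On $K$ we always have $S_{b^*}\le e^{C\beta}$. At points of $K$ satisfying assertion 1 of Lemma 6, the expectation of $S_{b^*}$ over the sampled indices is at most 2. Thus the first term of $\Psi(b^*)$ has expectation at most
$$\eta^{-1}\big(\log3+36\eta^4\cdot C\beta\big)\le C\eta^{-5}.$$
With probability $0.99$ it is therefore at most $C\eta^{-5}$.

Let $b\vee b^*$ be the coordinatewise maximum. We have $1+S_{b\vee b^*}\le(1+S_b)(1+S_{b^*})$ and $\Psi(b)\le\Psi(b\vee b^*)+1$. These give
$$\frac1M\sum_i\max(b_i^*-b_i,0)\le C\eta^{-5}.$$
Call $i$ *deficient* if $b_i<b_i^*-\beta\eta/16$. Since $\beta\eta=\eta^{-7}$, at most $C\eta^2M$ indices are deficient.

*Error on negative examples.* By assertion 3 and Chebyshev's inequality, with probability $0.99$ we have $\frac1M\sum_i\pi_{j_i}(x)\ge1/4$ outside a set of measure $C\eta$. The deficient indices contribute at most $C\eta^2\cdot2/\eta$ to the expectation of this average over $x$. So outside a set of measure $C\eta$, the other indices contribute at least $1/8$.

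If such a point is clearly negative, then $\tau+2\eta\le\tau+g-2\eta$. Assertion 2 now gives
$$S_b(x)\ge e^{-\beta\eta/16}\,\frac1M\sum_{i\text{ not deficient}}a_{j_i}\phi_i(x)\ge\frac18e^{\beta\eta/16}>1 .$$
Hence the point is classified correctly.

*Error on positive examples.* Subtracting 1 from every $b_i$ increases the second term of $\Psi$ by 1. It decreases $\log(1+S_b(x))$ at every point, and by more than $1/3$ wherever $S_b(x)>1$. Since $b$ is within 1 of optimal, at most $6\eta M'$ positive examples have $S_b(x)>1$.

The hypotheses are linear threshold functions of $M$ features that were fixed before these examples were drawn. Their VC-dimension is at most $M+1$. So with probability $0.99$, the error on $P$ under $\nu$ is at most $7\eta$.

Adding the measure outside $\Omega$, the total error is $O(\epsilon)$.

*Running time.* Step 3 makes $M$ calls to $\mathrm{Facet}$. The function $\Psi$ is $(2/\eta)$-Lipschitz. Since $\Psi(0)\le\log(1+M)/\eta$, its minimizers satisfy $b_i\ge-M\log(1+M)/\eta$. Projected gradient descent therefore performs step 4 in time $\mathrm{poly}(n,M,1/\eta)$. Finally, $\log M\le(B/\epsilon)^C$. □

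**Corollary 8** *Let $\mu$ be log-concave, and let $F$ be a nonempty family of halfspaces of any cardinality.*

1. *If all bounding hyperplanes pass through the mean, then $\mathrm{Agree}_F$ is PAC-MEMB learnable in time $\mathrm{poly}(n,\log\frac1\delta)\cdot2^{(1/\epsilon)^C}$. So is every convex cone with apex at the mean.*
2. *If $\mu(P)\ge\rho$ and $\mu(N)\ge\rho$ for a known $\rho>0$, then $\mathrm{Agree}_F$ is PAC-MEMB learnable in time $\mathrm{poly}(n,\log\frac1\delta)\cdot2^{(1/(\epsilon\rho))^C}$.*

**Proof:** As in [6], we learn $P$ and $N$ separately, each to error $\epsilon/2$. The teacher's answers determine membership in both. We predict 1 on the first hypothesis, 0 on the rest of the second, and "?" elsewhere.

In case 1, both $F$ and the family of complements are anchored at the mean. A convex cone other than $\mathbb R^n$ differs only on its boundary from an intersection of halfspaces through its apex.

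In case 2, $F$ is anchored at the centroid of $N$, and the complements are anchored at the centroid of $P$. By the Cauchy–Schwarz inequality, we may take $B=\rho^{-1/2}$. □

## 4 A Negative Result

We show that the exponential dependence on the accuracy cannot be removed.

**Theorem 9** *Let $d\ge3$ and $\epsilon<1/(8d(d+1))$. Any algorithm that, with probability at least $1/2$, learns agreements of homogeneous halfspaces to error $\epsilon$ under the uniform distribution on $[-1,1]^{d+1}$ needs $\Omega(2^d)$ examples and membership queries in total.*

**Proof:** Write instances as $(x_0,x)$ with $x\in[-1,1]^d$. For $v\in\{-1,1\}^d$, let $h_v$ be the halfspace $\langle v,x\rangle\le dx_0$. Let $Q_v$ be the region where $x$ has sign pattern $v$ and
$$\|x\|_1-2\min_i|x_i|\le dx_0<\|x\|_1 .$$
Points of $Q_v$ violate $h_v$ and satisfy every other $h_{v'}$. The regions are disjoint and equally likely. Their total measure is $\mathbb E\min_i|x_i|/d=1/(d(d+1))$.

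For a nonempty set $S$ of sign vectors, the agreement of $\{h_v:v\in S\}$ equals 1 on $Q_v$ exactly when $v\notin S$. By the Gilbert–Varshamov bound, there are $2^{\Omega(2^d)}$ such sets whose pairwise symmetric differences have size at least $2^d/4$. Their agreements are more than $2\epsilon$ apart, so no hypothesis is within $\epsilon$ of two of them.

Fix the learner's random bits and unlabeled examples so that it succeeds on at least half of these targets. If it receives at most $T$ labels, it has at most $3^T$ possible outputs. Hence $T=\Omega(2^d)$. □

Taking $d=\Theta(1/\sqrt\epsilon)$ gives a lower bound of $2^{\Omega(1/\sqrt\epsilon)}$ in dimension $O(1/\sqrt\epsilon)$, which no factor polynomial in the dimension can absorb.
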